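# Lipschitz kernels without Lipschitz random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz bounds for an integral kernel are usually derived from random features whose own Lipschitz constant is square-integrable. We determine how restrictive this hypothesis is. We consider kernels on the unit ball of $\mathbb R^d$ whose feature map has a derivative with a prescribed modulus of continuity. For every width, we compute up to absolute constants the worst-case mean-square Lipschitz constant of the best random feature map. The answer is obtained by cutting Dudley's entropy integral at the points $1,2,4,16,65536,\dots$ Every kernel in the class has uniformly Lipschitz features if and only if the pieces are square-summable, whereas Gaussian features require them to be summable. When the test fails, we construct a kernel with a $C^1$, $1$-Lipschitz feature map such that, for every integral representation, the Lipschitz constants of the random feature maps are almost surely unbounded. In contrast, every kernel with a Lipschitz feature map has a representation for which they converge in probability. This separates the two modes of convergence in a question of Reverdi, Zhang, Gamboa and Gratton. The same test decides the existence of uniformly bounded features.

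## 1 Introduction

A Lipschitz bound on the feature map $\varphi_k:x\mapsto k(x,\cdot)$ certifies the robustness of every predictor in the reproducing kernel Hilbert space (RKHS) of $k$. At large scale, $\varphi_k$ is replaced by a map $\theta_N$ made of $N$ features sampled from a representation [11]
$$k(x,x')=\int_\Omega\phi(\omega,x)\phi(\omega,x')\,dP(\omega).\tag{1.1}$$
A kernel has many representations. One would like to choose one that preserves the certificate.

The known results go from the features to the kernel. Fiedler [4, Theorem 5.5] bounds $\mathrm{Lip}(\varphi_k)$ when the features are uniformly Lipschitz. Reverdi, Zhang, Gamboa and Gratton [12] relax this assumption to
$$F(\omega):=\mathrm{Lip}(\phi(\omega,\cdot))\in L^2(P).\tag{H}$$
They show that $\mathrm{Lip}(\varphi_k)\le\|F\|_{L^2(P)}$ [12, Proposition 2.4], and they compute $\mathrm{Lip}(\varphi_k)$ exactly for differentiable features satisfying (H) [12, Theorem 2.5]. They also ask whether $\mathrm{Lip}(\theta_N)$ tends to $\mathrm{Lip}(\varphi_k)$, in probability or almost surely. Other finite-width estimates concern a fixed family, such as Fourier features [14] or ReLU networks [5].

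We study the opposite direction, in which the kernel is given and the representation is free. Two classical results are close to this problem. Dudley's theorem [3] gives a sufficient condition, through Gaussian features. On a finite set, Kashin and Szarek [8] showed that the Gram matrix of $n$ unit vectors cannot always be realized by functions with a bound independent of $n$. The optimal bound has order $\sqrt{\log n}$; see also Alon, Makarychev, Makarychev and Naor [1]. That obstruction concerns a single scale, and direct sums of it already lead to qualitative counterexamples. Our contribution is to determine how the scales interact, which gives matching bounds and shows that Dudley's condition is not the threshold. The problem differs from that of Hahn and Klass [7], who ask when *all* processes with given second-order bounds are regular.

Section 2 states the main two-sided estimate. Section 3 derives a test for (H). It also shows that, for feature maps with an $M$-Lipschitz derivative, the bound of [12, Proposition 2.4] can lose a factor of order $\sqrt{d\log(2M)}$ for every representation, and that this order is optimal. Section 4 treats bounded features, and Section 5 treats the convergence question. Section 6 gathers concluding remarks.

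**Notations:** The RKHS of $k$ is $\mathcal H_k$. Euclidean and Hilbert norms are written $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $\ell^1,\ell^2$. Unless stated otherwise, $\mathcal X$ is the open unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$ in $[0,\infty]$.

## 2 Optimal integral representations

### 2.1 Preliminaries on representations and random features

A *representation* of $k$ is a probability space $(\Omega,\mathcal A,P)$ together with real functions $\phi(\cdot,x)\in L^2(P)$ satisfying (1.1). We take each $\phi(\omega,\cdot)$ continuous, so that Lipschitz constants are measurable. Our lower bounds use only countably many points and do not need this convention. For i.i.d. samples $\omega_i\sim P$, put
$$\theta_N(x)=N^{-1/2}\big(\phi(\omega_1,x),\dots,\phi(\omega_N,x)\big).$$
Then
$$\frac1N\max_{i\le N}F(\omega_i)^2\le\mathrm{Lip}(\theta_N)^2\le\frac1N\sum_{i\le N}F(\omega_i)^2.\tag{2.1}$$

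**Definition 2.1.** Let $\Lambda_N(k)$ be the infimum of $(\mathbb E\,\mathrm{Lip}(\theta_N)^2)^{1/2}$ over all representations of $k$.

Since $\mathbb E\|\theta_N(x)-\theta_N(x')\|^2=\|\varphi_k(x)-\varphi_k(x')\|^2$, we have $\Lambda_N(k)\ge\mathrm{Lip}(\varphi_k)$. The number $\Lambda_1(k)=\inf\|F\|_{L^2(P)}$ is the best bound that [12, Proposition 2.4] can give for $k$.

We also use the usual importance reweighting (see [2]). For $\eta>0$ and $F\in L^2(P)$, the substitution
$$P\mapsto wP,\qquad\phi\mapsto\phi/\sqrt w,\qquad w=\frac{F^2+\eta}{\mathbb EF^2+\eta},\tag{2.2}$$
preserves $k$ and makes every feature $(\mathbb EF^2+\eta)^{1/2}$-Lipschitz, after a null set is discarded. So (H) and the uniform assumption of [4] cover the same kernels.

### 2.2 Lipschitz constant of the best representation

**Definition 2.2.** A *modulus* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,1]$ such that $\rho(0)=0$, $\rho(1)=1$ and $\rho(\delta)/\delta$ is nonincreasing. The class $\mathcal K_d(\rho)$ consists of the kernels on $\mathcal X$ whose feature map is Fréchet differentiable with
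$$\|D\varphi_k(x)\|_{op}\le1,\qquad\|D\varphi_k(x)-D\varphi_k(x')\|_{op}\le\rho(\|x-x'\|).$$

These feature maps are $1$-Lipschitz. Define
$$\tau_0=0,\qquad\tau_{j+1}=2^{\tau_j},\qquad I_j=\int_{\tau_j}^{\tau_{j+1}}\rho(2^{-t/d})\,\frac{dt}{\sqrt t}\quad(j\ge0).$$
The sum $\|I\|_1$ is Dudley's integral for the class, written in terms of the modulus. For a sequence $b$, we use the interpolation norm
$$\|b\|_{(N)}=\inf\big\{N^{-1/2}\|b'\|_1+\|b''\|_2:\ b=b'+b''\big\}.$$
In particular, $\|b\|_{(1)}=\|b\|_2$.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following holds for every $d\ge1$ and every modulus $\rho$.*

*(i) For every $k\in\mathcal K_d(\rho)$ and $N\ge1$,*
$$\Lambda_N(k)\le\mathrm{Lip}(\varphi_k)+C\|I\|_{(N)}.$$

*(ii) There is a kernel $k_\rho\in\mathcal K_d(\rho)$ such that, for every $N\ge1$,*
$$\Lambda_N(k_\rho)\ge c\|I\|_{(N)}.$$

*Consequently, $\sup_{k\in\mathcal K_d(\rho)}\Lambda_N(k)\asymp1+\|I\|_{(N)}$.*

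The last assertion also uses the linear kernel, for which $\Lambda_N\ge1$. The two parts are proved in Appendices C.1 and C.2.

The sequence $(\tau_j)$ arises as follows. A net of $2^t$ derivatives spans a space of dimension at most $2^t$. Inside that space, chaining can stop when the nets have $2^{2^t}$ points. The scales between $t$ and $2^t$ therefore form one block. Different blocks can be made orthogonal and sampled on disjoint events, so only the squares of their costs add. For the lower bound, we place all the scales of a block in one Euclidean space, in such a way that every feature pays for all of them at once.

**Remark 2.4.** The lower bound also limits dependent sampling. Let $\Theta:\mathcal X\to\mathbb R^N$ be any random map with $\mathbb E\langle\Theta(x),\Theta(x')\rangle=k_\rho(x,x')$. A uniformly chosen coordinate, multiplied by $\sqrt N$, is a representation. Hence $\mathbb E\,\mathrm{Lip}(\Theta)^2\ge c\|I\|_2^2/N$.

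## 3 Application to the existence of Lipschitz features

The case $N=1$ describes the scope of (H).

**Corollary 3.1.** *The following are equivalent.*

*(i) $\sum_jI_j^2<\infty$.*

*(ii) Every $k\in\mathcal K_d(\rho)$ has a representation satisfying (H).*

*(iii) Every $k\in\mathcal K_d(\rho)$ has a representation by uniformly Lipschitz $C^1$ features.*

The features in (iii) satisfy all the hypotheses of [12, Theorem 2.5]. When (i) fails, that theorem applies to no representation of $k_\rho$. Gaussian features need a stronger condition than (i).

**Proposition 3.2.** *If $\sum_jI_j=\infty$, then a centered Gaussian process with covariance $k_\rho$ is almost surely not Lipschitz.*

Both statements are proved in Appendix C.3. We now compute three cases.

**Example 1 (Hölder derivatives).** Let $\rho(\delta)=\min(1,M\delta^\alpha)$ with $M\ge1$ and $0<\alpha\le1$. Put $t_0=(d/\alpha)\log_2(2M)$. The function $\rho(2^{-t/d})$ lies in $[\frac12,1]$ for $t\le t_0$, and equals $\frac12\,2^{-\alpha(t-t_0)/d}$ afterwards. Thus $\|I\|_1\le3\sqrt{t_0}$. Two of the intervals $[\tau_j,\tau_{j+1}]$ cover $[t_0/2,t_0]$, so $\max_jI_j\ge\sqrt{t_0}/8$. By Theorem 2.3 and (B.1),
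$$\sup_{k\in\mathcal K_d(\rho)}\Lambda_N(k)\asymp1+\sqrt{\frac{d\log(2M)}{\alpha N}}.$$
A width of order $d\log(2M)/\alpha$ is therefore necessary and sufficient to keep $\Lambda_N$ bounded over the class. For a shift-invariant kernel, Fourier features and [12, Theorem 4.1] give $\Lambda_1(k)\le\sqrt{2d}\,\mathrm{Lip}(\varphi_k)$. The dependence on $M$ appears only without shift invariance.

**Example 2 (Logarithmic moduli).** Let $\rho(\delta)=(1+\gamma^{-1}\log(1/\delta))^{-\gamma}$ on $(0,1]$, with $\gamma>0$. For large $t$, the integrand in $I_j$ has order $t^{-\gamma-1/2}$. The test holds exactly when $\gamma>1/2$. Taking $d=1$ and $\gamma=1/2$ gives a kernel on $(-1,1)$ with a $C^1$, $1$-Lipschitz feature map and no representation satisfying (H).

**Example 3 (Beyond Dudley's condition).** Let $d=1$, $\gamma>0$ and
$$\rho(\delta)=\sup_{j\ge1}\ j^{-\gamma}\tau_j^{-1/2}\min(1,2^{\tau_j}\delta).$$
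The $j$th term contributes at least $j^{-\gamma}/2$ to $I_{j-1}$. Since $\tau_{i+1}\ge2\tau_i$, it contributes at most $4j^{-\gamma}2^{-|i-j|/2}$ to any $I_i$. Hence $I_j$ has order $j^{-\gamma}$. For $1/2<\gamma\le1$, the kernel $k_\rho$ has uniformly Lipschitz features, although its Gaussian features are almost surely not Lipschitz.

## 4 Application to bounded features

Generalization bounds for random features commonly assume that $\sup_{\omega,x}|\phi(\omega,x)|$ is finite [13]. Let $B(k)$ be the infimum of this supremum over all representations. Let $\mathcal K^0_d(\rho)$ be the class of kernels with
$$k(x,x)\le1,\qquad\|\varphi_k(x)-\varphi_k(x')\|\le\rho(\|x-x'\|).$$

**Theorem 4.1.** *Every $k\in\mathcal K_d^0(\rho)$ satisfies $B(k)\le C\|I\|_2$, and some $k\in\mathcal K^0_d(\rho)$ satisfies $B(k)\ge c\|I\|_2$. In particular, all kernels in the class have uniformly bounded features if and only if $\sum_jI_j^2<\infty$.*

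The proof, in Appendix C.4, uses a partial derivative of the map that defines $k_\rho$.

## 5 The convergence question for finite random features

For every representation, the law of large numbers at fixed pairs of points gives
$$\liminf_N\mathrm{Lip}(\theta_N)\ge\mathrm{Lip}(\varphi_k)\quad\text{almost surely.}\tag{5.1}$$
We ask whether convergence, as proposed in [12, Section 5], can at least be obtained by choosing the representation well. For almost sure convergence, the answer is given by the test above.

**Theorem 5.1.** *If $\sum_jI_j^2<\infty$, then every $k\in\mathcal K_d(\rho)$ has a representation for which $\mathrm{Lip}(\theta_N)\to\mathrm{Lip}(\varphi_k)$ almost surely. If $\sum_jI_j^2=\infty$, then every representation of $k_\rho$ satisfies*
$$\limsup_{N\to\infty}\mathrm{Lip}(\theta_N)=\infty\quad\text{almost surely.}$$

For convergence in probability, there is no obstruction.

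**Theorem 5.2.** *Let $k$ be a kernel on a separable metric space with $\mathrm{Lip}(\varphi_k)<\infty$. Then $k$ has a representation for which $\mathrm{Lip}(\theta_N)\to\mathrm{Lip}(\varphi_k)$ in probability.*

Appendices C.5 and C.6 contain the proofs. The second one splits $k$ into small pieces and samples them with very different probabilities. At any given width, at most one piece is neither well estimated nor unlikely to appear.

## 6 Conclusion

A regular feature map need not come from regular random features. We have determined the worst-case loss in every dimension, at every width and for every modulus of continuity of the derivative. A single test governs Lipschitz features, bounded features and the almost sure convergence of Lipschitz constants.

These estimates are sharp over a class of kernels, and they concern exact representations. They leave open a geometric formula for $\Lambda_N(k)$ for an individual kernel, as well as the best trade-off when a small bias in the kernel is allowed.

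## Appendix A. Notation

| Symbol | Description |
|---|---|
| $F(\omega)$ | Lipschitz constant of one feature |
| $\Lambda_N(k)$ | Best root-mean-square Lipschitz constant at width $N$ |
| $\tau_j$ | The sequence $0,1,2,4,16,65536,\dots$ |
| $I_j$ | Piece of the entropy integral on $[\tau_j,\tau_{j+1}]$ |
| $\bar B(y,r)$ | Closed Euclidean ball |

## Appendix B. Background

### B.1 Elementary facts

A modulus satisfies $\rho(\delta)\ge\min(\delta,1)$, and $\rho(a\delta)\le a\rho(\delta)$ for $a\ge1$. In particular, $I_0\ge1$. We also have $\tau_{j+1}\ge2\tau_j$.

The norm $\|b\|_{(N)}$ is monotone in $|b|$, and
$$N^{-1/2}\|b\|_2\le\|b\|_{(N)}\le\min\big(\|b\|_2,\,N^{-1/2}\|b\|_1\big).\tag{B.1}$$
Convolution with a summable sequence is bounded on $\ell^1$ and on $\ell^2$. It is therefore bounded for $\|\cdot\|_{(N)}$, uniformly in $N$. Sequences are extended by zero to negative indices.

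Every subset of the closed unit ball of $\mathbb R^m$ contains an $r$-net with at most $(1+2/r)^m$ points [15, Section 4.2].

### B.2 Probabilistic tools

If $Z_1,\dots,Z_m$ are centered Gaussian variables with variance at most $s^2$, then
$$\mathbb E\max_iZ_i^2\le Cs^2\log(2m).\tag{B.2}$$

Let $\Gamma$ be an $N\times m$ standard Gaussian matrix and $g$ a standard Gaussian vector in $\mathbb R^m$. If $T\subset\bar B(0,L)$, then
$$\Big(\mathbb E\sup_{v\in T}\|\Gamma v\|^2\Big)^{1/2}\le L\sqrt N+\mathbb E\sup_{v\in T}\langle g,v\rangle+L.\tag{B.3}$$
The first two terms bound the mean of the supremum, by the Chevet–Gordon inequality ([6], [15, Section 8.7]). Its variance is at most $L^2$, by the Gaussian Poincaré inequality.

Finally, averages of i.i.d. integrable random elements of a separable Banach space converge almost surely in norm to their mean [10, Corollary 7.10].

## Appendix C. Proofs

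### C.1 Proof of Theorem 2.3 (i)

By (B.1), we may assume that $I\in\ell^2$. Put $L=\mathrm{Lip}(\varphi_k)$ and
$$T=\{D\varphi_k(x)z:\ x\in\mathcal X,\ \|z\|\le1\}\subset\mathcal H_k.$$
Since $\mathcal X$ is convex, $\sup_{v\in T}\|v\|=L\le1$. For the same reason, for $h_1,\dots,h_N\in\mathcal H_k$,
$$\mathrm{Lip}\big((h_1,\dots,h_N)\big)^2=\sup_{v\in T}\sum_i\langle h_i,v\rangle^2.\tag{C.1}$$

**Step 1: nets.** For $0<\delta\le1$, both $\mathcal X$ and the closed unit ball contain $3\delta$-nets with at most $\delta^{-d}$ points. When $3\delta>1$, the net $\{0\}$ suffices. Together they give a net of $T$ with at most $\delta^{-2d}$ points and error at most $\rho(3\delta)+3\delta\le6\rho(\delta)$. Set
$$\varepsilon_n=6\rho\big(2^{-2^{n-1}/d}\big),\qquad n\ge0.$$
We obtain sets $T_n$ with $|T_n|\le2^{2^n}$ and maps $\pi_n:T\to T_n$ with $\|v-\pi_nv\|\le\varepsilon_n$. As $\varepsilon_0\ge1$, we may take $T_0=\{0\}$.

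**Step 2: orthogonal blocks.** Let $V_j$ be the span of $T_{\tau_0}\cup\dots\cup T_{\tau_j}$, and let $W_j$ be the orthogonal complement of $V_j$ in $V_{j+1}$. Then
$$\dim W_j\le|T_{\tau_{j+1}}|\le2^{\tau_{j+2}}.$$
The orthogonal complement $W_\infty$ of all the $W_j$ is orthogonal to $T$, because $\varepsilon_n\to0$. It consists of constant functions, so $\dim W_\infty\le1$.

Let $g_j$ and $g_\infty$ be independent standard Gaussian vectors in these spaces, and put
$$b_j=\Big(\mathbb E\sup_{v\in T}\langle g_j,v\rangle^2\Big)^{1/2}.$$
With $p=\tau_j$ and $q=\tau_{j+2}$, write
$$v=\pi_pv+\sum_{n=p}^{q-1}(\pi_{n+1}v-\pi_nv)+(v-\pi_qv).$$
The first term is orthogonal to $g_j$. The $n$th increment takes at most $2^{3\cdot2^n}$ values, each of norm at most $2\varepsilon_n$. The last term contributes at most $\varepsilon_q\|g_j\|$, and $\mathbb E\|g_j\|^2\le2^q$. By (B.2) and the triangle inequality in $L^2$,
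$$b_j\le C\sum_{n=p}^q2^{n/2}\varepsilon_n\le C\sum_{n=p}^q\int_{2^{n-2}}^{2^{n-1}}\rho(2^{-t/d})\frac{dt}{\sqrt t}.$$
The intervals of integration fill $[\tau_{j+1}/4,\tau_{j+3}/2]$. Hence $b_j\le C(I_{j-1}+I_j+I_{j+1}+I_{j+2})$, and
$$\|b\|_{(N)}\le C\|I\|_{(N)}.\tag{C.2}$$

**Step 3: the representation.** There is a finite set $A$ such that
$$N^{-1/2}\sum_{j\in A}b_j+\Big(\sum_{j\notin A}b_j^2\Big)^{1/2}\le2\|b\|_{(N)}+N^{-1/2}.\tag{C.3}$$
Indeed, take a nearly optimal decomposition $b=b'+b''$ and let $A=\{j\le m:|b_j'|\ge|b_j''|\}$. Since $b\in\ell^2$, this works for $m$ large.

Let $J$ be an independent random index outside $A$, with $p_j=\mathbb P(J=j)>0$ for every $j\notin A$. Define
$$h'=g_\infty+\sum_{j\in A}g_j,\qquad h''=g_J/\sqrt{p_J},\qquad h=h'+h''.$$
The vectors $h'$ and $h''$ are independent and $h'$ is centered. Thus $\mathbb E\langle h,u\rangle\langle h,v\rangle=\langle u,v\rangle$ for all $u,v\in\mathcal H_k$. It follows that $\phi(\omega,x)=h(x)=\langle h,\varphi_k(x)\rangle$ is a representation of $k$.

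Split $\theta_N=\theta_N'+\theta_N''$ accordingly. By (2.1),
$$\mathbb E\,\mathrm{Lip}(\theta_N'')^2\le\mathbb E\,\mathrm{Lip}(h'')^2=\sum_{j\notin A}b_j^2.$$
The vector $h'$ is standard Gaussian in a finite-dimensional subspace. Applying (C.1) and (B.3) to the projection of $T$ on that subspace gives
$$\big(\mathbb E\,\mathrm{Lip}(\theta_N')^2\big)^{1/2}\le L+N^{-1/2}\Big(\sum_{j\in A}b_j+1\Big).$$
We conclude from (C.2), (C.3) and $N^{-1/2}\le N^{-1/2}I_0\le\|I\|_{(N)}$. ∎

### C.2 Proof of Theorem 2.3 (ii)

The following lemma handles features with arbitrary tails.

**Lemma C.1.** *Let $Y_1,\dots,Y_N$ be i.i.d. nonnegative variables with mean $1$. If $\mathbb E\max_iY_i\le N/8$, then $\mathbb E\big(N^{-1}\sum_iY_i\big)^{1/2}\ge1/2$.*

*Proof.* Markov's inequality gives $\mathbb P(\max_iY_i>N)\le1/8$. Decomposing according to the first index with $Y_i>N$, we get
$$N/8\ge\mathbb E\max_iY_i\ge\tfrac78N\,\mathbb E[Y_1\mathbf 1_{Y_1>N}].$$
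So $Z=N^{-1}\sum_iY_i\mathbf 1_{Y_i\le N}$ satisfies $6/7\le\mathbb EZ\le1$. Its variance is at most $1$, so $\mathbb EZ^2\le2$. By Hölder's inequality, $\mathbb E\sqrt Z\ge(\mathbb EZ)^{3/2}(\mathbb EZ^2)^{-1/2}\ge1/2$. ∎

**Step 1: several scales in one space.** Put $d_j=2^{\tau_{j+1}}$ and $H_j=\mathbb R^{d_j}$. If $\tau_j\le n<\tau_{j+1}$, then $2^n$ divides $d_j$ and $d_j\le2^{2^n}$.

Split the coordinates of $H_j$ into groups of size $2^n$. In each group, take a $\frac12$-net of the unit sphere with at most $5^{2^n}$ points, and add the opposite vectors. Let $S_n\subset H_j$ be the union of these sets. This is a standard way to approximate a ball by a polytope; see [9]. The set $S_n$ is symmetric and $|S_n|\le2d_j5^{2^n}\le32^{2^n}$. For $u\in H_j$, some group carries at least a fraction $2^n/d_j$ of $\|u\|^2$. Therefore
$$\max_{s\in S_n}\langle s,u\rangle\ge\frac{2^{n/2}}{2\sqrt{d_j}}\|u\|.\tag{C.4}$$
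In particular, $S_n$ spans $H_j$.

**Step 2: nested balls.** Let $n_0=\lceil\log_2d\rceil$, and put $r_n=2^{-2^{n+4}/d}$ for $n\ge n_0-1$. Then $r_{n+1}=r_n^2$, $r_{n_0-1}\le2^{-8}$ and $\sum_nr_n\le1$.

Generation $n_0-1$ consists of the ball $\bar B(0,r_{n_0-1})$. Let $n\ge n_0$, and let $\bar B(y,r_{n-1})$ be a ball of generation $n-1$. Take a maximal subset of $\bar B(y,r_{n-1}/4)$ with mutual distances greater than $2r_n$. By comparison of volumes, its cardinality is at least
$$\Big(\frac{r_{n-1}}{8r_n}\Big)^d=2^{8\cdot2^n-3d}\ge32^{2^n}.$$
Select $|S_n|$ of these points and label them bijectively by $S_n$. The closed balls of radius $r_n$ around them are the children of $\bar B(y,r_{n-1})$. They lie in the open ball of radius $r_{n-1}/2$ around $y$. By induction, the balls of each generation are pairwise disjoint.

**Step 3: the kernel.** Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\psi(x)=x_1\chi(\|x\|)$. Both $\|\nabla\psi\|$ and $\|\nabla^2\psi\|_{op}$ are bounded by a constant $C_0\ge1$ independent of $d$. For $n\ge n_0$, define
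$$\Phi_n(x)=\sum_{(y,s)}r_n\,\psi\Big(\frac{x-y}{r_n}\Big)s,$$
where $(y,s)$ runs over the centers and labels of generation $n$. By disjointness, $\|D\Phi_n\|_{op}\le C_0$ and $D\Phi_n$ is $(C_0/r_n)$-Lipschitz. Set
$$a_n=\rho(r_{n+1})-\rho(r_{n+2})\ge0,\qquad\Phi=\sum_{n\ge n_0}a_n\Phi_n:\ \mathcal X\to\bigoplus_jH_j.$$
Since $\sum_{n\ge m}a_n=\rho(r_{m+1})\le1$, the series converges in $C^1$ and $\|D\Phi\|_{op}\le C_0$.

Let $\delta=\|x-x'\|>0$. The terms with $r_{n+1}\le\delta$ contribute at most $2C_0\rho(\delta)$ in total to $\|D\Phi(x)-D\Phi(x')\|_{op}$. A term with $r_{n+1}>\delta$ contributes at most
$$C_0\frac{a_n\delta}{r_n}\le C_0r_n\,\delta\,\frac{\rho(r_{n+1})}{r_{n+1}}\le C_0r_n\rho(\delta).$$
Hence
$$\|D\Phi(x)-D\Phi(x')\|_{op}\le3C_0\rho(\|x-x'\|).\tag{C.5}$$
Define
$$\Psi(x)=(x,\Phi(x)),\qquad k(x,x')=\langle\Psi(x),\Psi(x')\rangle,\qquad k_\rho=k/(3C_0)^2.$$
The maps $\varphi_k$ and $\Psi$ differ by a linear isometry, so $k_\rho\in\mathcal K_d(\rho)$. It remains to prove the lower bound for $k$.

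**Step 4: difference quotients.** Let $\bar B(y,r_n)$ be a ball of generation $n\ge n_0$. Let $s_{n_0},\dots,s_n$ be the labels of its ancestors and of itself. Every sequence of labels occurs in this way.

For each $m\le n$, the points $x^\pm=y\pm\frac12r_ne_1$ lie within $r_m/2$ of the center of the corresponding ball of generation $m$. They lie in no ball of a generation later than $n$. Thus
$$\frac{\Psi(x^+)-\Psi(x^-)}{\|x^+-x^-\|}=\Big(e_1,\sum_{m=n_0}^na_ms_m\Big).\tag{C.6}$$
Also, $\Psi(u/2)-\Psi(-u/2)=(u,0)$ for every unit vector $u\in\mathbb R^d$.

Let $\mathcal N_j=\{n\ge n_0:\tau_j\le n<\tau_{j+1}\}$, and define
$$\beta_j=\sum_{n\in\mathcal N_j}2^{n/2}a_n,\qquad Q_j=\Big\{\sum_{n\in\mathcal N_j}a_ns_n:\ s_n\in S_n\Big\}\subset H_j.$$
The labels can be chosen separately at each scale, so (C.4) gives
$$\max_{v\in Q_j}\langle v,u\rangle\ge\frac{\beta_j}{2\sqrt{d_j}}\|u\|\qquad(u\in H_j).\tag{C.7}$$
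Moreover, a finite sum $\sum_{j\in A}v_j$ with $v_j\in Q_j$ is half the difference of two quotients (C.6). To see this, reverse the signs of the labels in the blocks $j\in A$ and keep the other labels.

**Step 5: an arbitrary representation.** Let $\mathcal X_0$ consist of all the points $x^\pm$, together with $\pm u/2$ for a countable dense set of unit vectors $u$. Let $U$ be the algebraic span of $\Psi(\mathcal X_0)$. It contains $\mathbb R^d\times\{0\}$. By (C.7), it also contains $H_j$ whenever $\beta_j>0$. In this step and the next, we consider only these indices $j$.

Let $\phi$ be any representation of $k$. For finite linear combinations, (1.1) gives
$$\mathbb E\Big(\sum_i\lambda_i\phi(\cdot,x_i)\Big)^2=\Big\|\sum_i\lambda_i\Psi(x_i)\Big\|^2.$$
Choose a basis of $U$ inside $\Psi(\mathcal X_0)$. Define a linear form $\ell_\omega$ on $U$ by setting $\ell_\omega(\Psi(x))=\phi(\omega,x)$ on this basis. The displayed identity shows that $\mathbb E\ell_\omega(u)^2=\|u\|^2$ on $U$. Since $\mathcal X_0$ is countable, it also shows that almost surely $\ell_\omega(\Psi(x))=\phi(\omega,x)$ for all $x\in\mathcal X_0$.

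Write $R=\mathrm{Lip}(\theta_N)$, and consider the seminorm
$$q(u)=\Big(\frac1N\sum_{i\le N}\ell_{\omega_i}(u)^2\Big)^{1/2}.$$
Almost surely, $q\le R$ on every difference quotient of $\Psi$ over $\mathcal X_0$. By Step 4,
$$q(u)\le R\|u\|\quad(u\in\mathbb R^d),\qquad q\Big(\sum_{j\in A}v_j\Big)\le R\quad(A\text{ finite},\ v_j\in Q_j).\tag{C.8}$$
The first inequality gives $NR^2\ge\sum_{m\le d}\ell_{\omega_1}(e_m)^2$. Hence
$$\mathbb ER^2\ge d/N.\tag{C.9}$$

**Step 6: two lower bounds.** Let $\xi_{ij}\in H_j$ represent the restriction of $\ell_{\omega_i}$ to $H_j$, and put $Y_{ij}=\|\xi_{ij}\|^2/d_j$. For fixed $j$, the variables $Y_{ij}$ are i.i.d. with mean $1$. The sums over $j$ below are first taken over finite sets and then extended by monotone convergence.

For signs $\sigma_1,\dots,\sigma_N$, the Cauchy–Schwarz inequality gives $q(v)\ge N^{-1}\sum_i\sigma_i\ell_{\omega_i}(v)$. Optimizing each $v_j$ in (C.8) by means of (C.7), we get
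$$R\ge\frac1{2N}\sum_j\frac{\beta_j}{\sqrt{d_j}}\Big\|\sum_i\sigma_i\xi_{ij}\Big\|.$$
Average over independent uniform signs. A Hilbert-valued Rademacher sum $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, so $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/3)^{1/2}$ by Hölder's inequality. This yields
$$R\ge\frac1{2\sqrt{3N}}\sum_j\beta_j\Big(\frac1N\sum_iY_{ij}\Big)^{1/2}.\tag{C.10}$$

For the second bound, apply (C.7) to the longest of $\xi_{1j},\dots,\xi_{Nj}$. It gives $v_j\in Q_j$ with $q(v_j)^2\ge\beta_j^2\max_iY_{ij}/(4N)$. The sets $Q_j$ are symmetric and $q^2$ is a quadratic form. Averaging $q(\sum_j\pm v_j)^2\le R^2$ over the signs, we obtain
$$R^2\ge\frac1{4N}\sum_j\beta_j^2\max_iY_{ij}.\tag{C.11}$$

Let $A=\{j:\mathbb E\max_iY_{ij}\le N/8\}$. On $A$, use (C.10) and Lemma C.1. On its complement, use (C.11). Then
$$\mathbb ER\ge\frac1{4\sqrt{3N}}\sum_{j\in A}\beta_j,\qquad\mathbb ER^2\ge\frac1{32}\sum_{j\notin A}\beta_j^2.$$
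It follows that
$$\|\beta\|_{(N)}\le13\,(\mathbb ER^2)^{1/2}.\tag{C.12}$$

**Step 7: comparison with the integral.** If $m\ge n_0$ and $2^{m+5}\le t<2^{m+6}$, then $\rho(2^{-t/d})\le\rho(r_{m+1})=\sum_{n\ge m}a_n$. As $2^{n_0+5}<64d$, for all $t>0$ we have
$$\rho(2^{-t/d})\le\mathbf 1_{t<64d}+\sum_{n\ge n_0}a_n\mathbf 1_{t<2^{n+6}}.$$
Integrate against $dt/\sqrt t$ on $[\tau_j,\tau_{j+1}]$. The first term gives a sequence $I'$ with $\|I'\|_1=16\sqrt d$.

For $n\in\mathcal N_l$, we have $\tau_{l+1}\le2^n$ and $2^{n+6}\le32\tau_{l+2}\le\tau_{l+7}$. The integral of $\mathbf 1_{t<2^{n+6}}$ therefore vanishes when $j\ge l+7$. Otherwise it is at most
$$2\min(2^{n+6},\tau_{j+1})^{1/2}\le16\cdot2^{n/2}\,2^{-\max(l-j,0)/2},$$
because $\tau_{j+1}\le2^{j-l}\tau_{l+1}$ for $j\le l$. Summing over $n$ gives
$$I_j\le I_j'+16\sum_{i\ge-6}2^{-\max(i,0)/2}\beta_{j+i}.\tag{C.13}$$
Thus $\|I\|_{(N)}\le16\sqrt{d/N}+C\|\beta\|_{(N)}$. By (C.9) and (C.12), the right side is at most $C(\mathbb ER^2)^{1/2}$. All these inequalities hold in $[0,\infty]$, and the representation was arbitrary. ∎

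### C.3 Proofs of Corollary 3.1 and Proposition 3.2

If $I\in\ell^2$, Appendix C.1 with $N=1$ gives features in $\mathcal H_k$ that satisfy (H). They are $C^1$, and (2.2) makes them uniformly Lipschitz. So (i) implies (iii). Clearly (iii) implies (ii). Finally, (ii) implies (i) by Theorem 2.3 (ii).

For the proposition, suppose that $I\notin\ell^1$. Then $\sum_j\beta_j=\infty$ by (C.13). For a centered Gaussian process, the vectors $\xi_{1j}$ are independent and standard Gaussian. Since $\mathbb EY_{1j}^2\le3$, the Paley–Zygmund inequality gives $\mathbb P(Y_{1j}\ge\frac12)\ge\frac1{12}$. Hence $\sum_j\mathbb E\min(1,\beta_jY_{1j}^{1/2})=\infty$. By independence, $\sum_j\beta_jY_{1j}^{1/2}=\infty$ almost surely. Apply (C.10) with $N=1$. ∎

### C.4 Proof of Theorem 4.1

For the upper bound, repeat Appendix C.1 with $T=\varphi_k(\mathcal X)$. The nets of Step 1 exist with the same sizes and errors, and now $W_\infty=\{0\}$. With $A=\emptyset$, the representation satisfies
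$$\mathbb E\sup_x|h(x)|^2=\sum_jb_j^2\le C\|I\|_2^2.$$
Apply (2.2) with $\sup_x|h(x)|$ in place of $F$.

For the lower bound, use $\Psi^0(x)=(x,\partial_1\Phi(x))$. We have $\delta\le2\rho(\delta)$ for $\delta\le2$. Together with (C.5), this shows that the kernel of $\Psi^0/(5C_0)$ lies in $\mathcal K^0_d(\rho)$. At the points of Step 4 in Appendix C.2,
$$\Psi^0(u/2)=(u/2,0),\qquad\Psi^0(x^+)=\Big(x^+,\sum_{m=n_0}^na_ms_m\Big).$$
Given a representation of $\langle\Psi^0(x),\Psi^0(x')\rangle$, construct $\ell_\omega$ as in Step 5 and put $G=\sup_x|\phi(\omega,x)|$. Almost surely, $|\ell_\omega(u)|\le2G\|u\|$ on $\mathbb R^d$, and hence $|\ell_\omega(\sum_ma_ms_m)|\le3G$. Thus (C.8) holds with $N=1$ and $R=3G$. The rest of Appendix C.2 uses $R$ only through (C.8), and gives $(\mathbb EG^2)^{1/2}\ge c\|I\|_2$. ∎

### C.5 Proof of Theorem 5.1

**Case $I\in\ell^2$.** Take the representation $h$ of Appendix C.1 with $N=1$. The gradient $\nabla h(x)=D\varphi_k(x)^*h$ is uniformly continuous. So $K=\nabla h\,\nabla h^\top$ is a random element of the separable Banach space $C(\overline{\mathcal X};\mathbb R^{d\times d})$, with the norm $\sup_x\|K(x)\|_{op}$. Its norm $F^2$ is integrable, and $\mathbb EK(x)=D\varphi_k(x)^*D\varphi_k(x)$. By the law of large numbers in Appendix B.2, almost surely
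$$\mathrm{Lip}(\theta_N)^2=\Big\|\frac1N\sum_{i\le N}K_i\Big\|\longrightarrow\|\mathbb EK\|=\mathrm{Lip}(\varphi_k)^2.$$

**Case $I\notin\ell^2$.** Every representation of $k_\rho$ has $\mathbb EF^2=\infty$. Hence $\sum_N\mathbb P(F^2>aN)=\infty$ for every $a>0$. The second Borel–Cantelli lemma gives $\limsup_NF(\omega_N)^2/N=\infty$ almost surely. We conclude by (2.1). ∎

### C.6 Proof of Theorem 5.2

Put $L=\mathrm{Lip}(\varphi_k)$. The space $\mathcal H_k$ is separable. Let $(h_i)_{i\ge1}$ be an orthonormal basis, completed by zeros if the dimension is finite. List the functions $h_i/\sqrt i$, each repeated $i$ times, as $f_1,f_2,\dots$ Since $\mathrm{Lip}(h_i)\le L$,
$$\sum_mf_m(x)f_m(x')=k(x,x'),\qquad\mathrm{Lip}(f_m)\to0.$$
For $m\ge1$, draw the feature $f_m/\sqrt{p_m}$ with probability $p_m=2^{-4^m}$. Draw the zero function with the remaining probability. This is a representation of $k$.

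Let $Z_m$ be the number of occurrences of $m$ among $N$ samples, divided by $Np_m$. Then
$$\|\theta_N(x)-\theta_N(x')\|^2=\sum_mZ_m\big(f_m(x)-f_m(x')\big)^2.$$
For large $N$, define $n$ by $p_{n-1}^{-2}\le N<p_n^{-2}$. The probability that some index $m>n$ occurs is at most $2Np_{n+1}\le2p_n^2$. Outside this event,
$$\mathrm{Lip}(\theta_N)^2\le\Big(1+\max_{1\le m<n}|Z_m-1|\Big)L^2+Z_n\mathrm{Lip}(f_n)^2.$$
Moreover,
$$\mathbb E\sum_{m=1}^{n-1}(Z_m-1)^2\le\sum_{m=1}^{n-1}\frac1{Np_m}\le2p_{n-1},\qquad\mathbb E\big[Z_n\mathrm{Lip}(f_n)^2\big]=\mathrm{Lip}(f_n)^2.$$
As $N\to\infty$ we have $n\to\infty$, so $\mathrm{Lip}(\theta_N)^2\le L^2+o_{\mathbb P}(1)$. Together with (5.1), this proves convergence in probability. ∎
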